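\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ntr}{n_{\mathrm{train}}}

\title{Whitening a Quantized Dataset Hides Its Second Moments,\\
and a Single Extra Sample Can Recover Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with a dense, isotropically initialized first layer sees its inputs only through their Gram matrix, and whitening leaves this matrix with far fewer degrees of freedom. Stored datasets, however, consist of small integers. We ask how many \emph{bits} of such a dataset whitening destroys. Our setting is an arbitrary quantized dataset of $n$ samples in $d$ dimensions, with a little independent noise in each entry. When $n\le d$, the whitened Gram matrix is the identity. We prove that at $n=d+1$ it already retains all but $O(d\log d)$ of the $\Theta(d^2)$ bits in the dataset. If the noise reaches the whole range of values, it determines the dataset up to the order of the features. The numerical precision required is about $n/(n-d)$ bits, up to a logarithmic factor. We also study whitening computed from the training set alone, with $\log^9d\le n\le d/\log^2d$. There we prove that the $n$ inner products between one whitened test point and the whitened training set determine the entire unwhitened Gram matrix. When recovery is exact, any harm that whitening does to generalization comes from how the model is trained, since the information is still present.
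\end{abstract}

\section{Introduction}

Whitening is a linear change of coordinates that gives a dataset the same second moment in every direction it spans. It is a standard way to speed up training \citep{lecun}, and in linear least squares it has the same effect as Newton's method.

\citet{wadia} showed that this speedup can be costly. For a dataset $X\in\R^{d\times n}$, they proved that a model with a dense, isotropically initialized first layer, trained by gradient descent, depends on its inputs only through $K=X^\top X$. Whitening replaces $K$ by a projection $\hat K$. They measure the resulting loss by counting real numbers. At $n=d+1$, for example, $K$ has about $d^2/2$ degrees of freedom and $\hat K$ has $d$.

Images, audio and genotypes are stored as small integers, and a map that lowers dimension can still be injective on most of a finite set. We therefore count bits instead, and find a very different answer.

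\subsection{One Sample Beyond the Dimension Undoes Whitening}

The matrix $\hat K$ specifies the row space of $X$. Each row is a vector of small integers in this space, so we may try to recover $X$ by listing all such vectors. We prove that this works as soon as $n=d+1$, where the row space is a hyperplane (Theorem~\ref{thm:full}). The underlying signal is arbitrary, and only the noise is assumed independent. Exact arithmetic is not needed: for $n\ge1.01d$, it is enough to know $\hat K$ to $O(\log n)$ bits (Theorem~\ref{thm:precision}).

The closest earlier results concern uniformly random signs. \citet{odlyzko} proved that the span of $d\le n-10n/\ln n$ random sign vectors typically contains no sign vectors except these and their negatives. \citet{kks} extended this to $d\le n-C$, and a preprint of \citet{irmatov} states it for $d\le n-1$. \citet{ik} generalize Odlyzko's theorem to uniform entries from larger alphabets. For uniform entries these works give smaller failure probabilities than ours. They do not cover data with an underlying signal, or approximate knowledge of the span. Recovery from a row space also arises in dictionary learning, where it rests on sparsity \citep{sww}.

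\subsection{One Test Point Undoes Whitening of a Small Training Set}

In practice the transform is computed from the training set alone. With fewer training points than dimensions, the whitened training Gram matrix is the identity. A test point is then related to the training inputs only through its $n$ linear interpolation coefficients \citep[Section 3.1.2]{wadia}.

We prove that these $n$ numbers determine all $n(n+1)/2$ entries of the unwhitened training Gram matrix (Theorem~\ref{thm:train}). Equivalently, the solution of an integer least squares problem determines its normal equations. We know of no earlier result of this kind, even for uniform entries. \citet{gkz} also recover many integers from a few precise numbers, but their design matrix is known.

Both recovery theorems rest on showing that the cokernel of a random integer matrix has no element of large order. \citet{nw} determined the law of this group for matrices with i.i.d.\ entries. We borrow their strategy for large primes: track only the primes that divide a minor, and lift structured kernel vectors to characteristic zero. We need the conclusion for entries with different distributions, and for Gram matrices, whose entries are dependent. Both are proved below.

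\section{Quantized Data and Their Whitened Second Moments}

Fix an integer $q\ge1$ and a number $0<\mu\le1/2$. Throughout, $c$ and $C$ are positive constants that depend only on $q$ and $\mu$ and may change from line to line. The dimension $d$ is sufficiently large, and $o(1)$ refers to $d\to\infty$.

\begin{definition}[Dithered data]
A random array with independent entries in $\{0,\dots,q\}$ is \emph{dithered} if every entry has two consecutive values that each have probability at least $\mu$. It is \emph{fully dithered} if every entry takes each of the values $0$, $1$ and $q$ with probability at least $\mu$.
\end{definition}

The entries may all have different distributions. Starting from any fixed dataset of 8-bit images, we get a dithered dataset by flipping each least significant bit with a small probability. We get a fully dithered one by replacing each pixel, with a small probability, by a uniformly random value. For binary data the two notions agree. This is the setting of smoothed analysis \citep{st}. Our probability bounds also hold for mixtures of such laws, so the clean data may be random, with any dependence among features, samples and labels.

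Write $F=XX^\top$, and let $F^+$ be its pseudoinverse. Under \emph{full whitening}, where the transform is computed from all $n$ columns of $X$, the Gram matrix becomes
\begin{equation}
\hat K=X^\top F^{+}X .
\end{equation}
This is the orthogonal projection onto the row space of $X$.

Under \emph{train-whitening}, the transform is computed from the training inputs $X$ and then applied to a test input $x$. If $X$ has linearly independent columns, the inner products of the whitened test point with the whitened training points are, for PCA or ZCA whitening,
\begin{equation}\label{eq:beta}
\beta=X^\top F^+x=K^{-1}\kappa,\qquad \kappa=X^\top x .
\end{equation}
The same quantities $\hat K$ and $\beta$ govern Newton's method in a linear least squares model \citep[Section 3.3]{wadia}.

\section{Whitening, Quantization, and Generalization}

\subsection{With More Samples Than Features, Whitening Loses Almost Nothing}

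Every nonzero row of $X$ belongs to the list
\[
\mathcal L=\{y\in\{0,\dots,q\}^n:\ \hat Ky=y,\ y\neq0\}.
\]
Forming this list requires no knowledge of the data distribution.

\begin{theorem}\label{thm:full}
Let $X$ be a dithered $d\times n$ dataset with $n\ge d+1$. With probability at least $1-\exp(-d^c)$, $X$ has rank $d$ and $|\mathcal L|\le d^C$. If $X$ is fully dithered, then with the same probability $\mathcal L$ is exactly the set of rows of $X$. In that case $\hat K$ determines $X$ up to a permutation of the features, and $K=\sum_{y\in\mathcal L}yy^\top$.
\end{theorem}

The proof is in Appendix~\ref{app:full}. The extra sample acts through divisibility. For a square matrix, $X^\top a=y$ is solvable for every $y$, at the price of huge denominators in $a$. One more column rules out huge denominators, and the remaining vectors $a$ are few enough to count.

In terms of entropy $\mathcal H$ and mutual information $\mathcal I$, the theorem gives a transition that is one sample wide.

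\begin{corollary}
Let the law of $X$ be a mixture of dithered laws, so that $\mathcal H(X)\ge cdn$. Then
\begin{equation}
\mathcal I(X;\hat K)=o(1)\quad(n\le d),\qquad
\mathcal I(X;\hat K)\ge\mathcal H(X)-Cd\log d\quad(n>d).
\end{equation}
For a mixture of fully dithered laws with $n>d$, we also have $\mathcal H(K\mid\hat K)=o(1)$.
\end{corollary}

\begin{proof}
For $n\le d$, Eq.~\ref{eq:ltv} below gives $\hat K=I$ except with probability $2e^{-cd}$, and the entropy on the exceptional event is $O(d^2)$.

For $n>d$, the conclusion of Theorem~\ref{thm:full} holds for $X$ whenever it holds for some block of $d+1$ columns. Using disjoint blocks, the failure probability is at most $\exp(-d^c\lfloor n/(d+1)\rfloor)$. Failure therefore contributes $o(1)$ to either conditional entropy. On success, $X$ is one of at most $d^{Cd}$ matrices determined by $\hat K$. In the fully dithered case $K$ is determined as well.
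\end{proof}

The order $d\log d$ cannot be improved in general, because $\hat K$ does not record the order of the features. The unwhitened matrix $K$ does not record it either.

\subsection{Each Additional Sample Lowers the Precision That Is Needed}

Say that $\tilde K$ is a \emph{$b$-bit approximation} if $\|\tilde K-\hat K\|_{\mathrm{op}}\le2^{-b}$, where $b\ge0$.

\begin{theorem}\label{thm:precision}
Let $X$ be a dithered $d\times n$ dataset with $n>d$.
\begin{enumerate}
\item[(a)] Suppose $b\ge C\frac{n}{n-d}\log n$. With probability at least $1-e^{-cd}$, every $b$-bit approximation satisfies
\[
\mathcal L=\{y\in\{0,\dots,q\}^n:\ \|\tilde Ky-y\|_2\le2^{-b}q\sqrt n,\ y\ne0\}.
\]
\item[(b)] Suppose some decoder, with probability at least $1/2$, recovers $X$ up to a permutation of the features from every $b$-bit approximation. Then $b\ge c\frac{d}{n-d}-3$.
\end{enumerate}
\end{theorem}

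The proof is in Appendix~\ref{app:precision}. At $n=d+1$ the dataset is stored in distant digits of $\hat K$. When $n-d$ is proportional to $d$, it is stored in the first $O(\log n)$ digits.

\subsection{A Single Train-Whitened Test Point Determines the Unwhitened Gram Matrix}

We now take $X$ to be the training set, with $n<d$.

\begin{theorem}\label{thm:train}
Let $[X\ x]$ be a dithered $d\times(n+1)$ array, where $\log^9d\le n\le d/\log^2d$, and let $\beta$ be as in Eq.~\ref{eq:beta}. With probability $1-o(1)$, $K$ is invertible and the following holds. If $K'$ is a symmetric integer matrix with entries in $[-q^2d,q^2d]$ and $K'\beta\in\Z^n$, then $K'$ is an integer multiple of $K$.

Consequently $\beta$ determines $K$, as the positive definite such matrix of least trace, and it determines $\kappa=K\beta$.
\end{theorem}

Noise in the least significant bit suffices here. The proof, in Appendix~\ref{app:train}, has two parts. First, the condition $K'\beta\in\Z^n$ forces $K^{-1}K'$ to have a small common denominator. Second, no small integer matrix $A$ other than a scalar makes $KA$ symmetric.

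\subsection{Every Unwhitened Prediction Can Be Reproduced After Whitening}

\begin{corollary}\label{cor:gen}
Consider any rule that predicts the label of a test point from the training labels and the unwhitened Gram matrix of the training inputs and that point. In each case below, a rule that uses only the training labels and the whitened Gram matrix makes the same prediction with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] The inputs are fully dithered and $\ntr\ge d$. Either kind of whitening is used.
\item[(ii)] The inputs are dithered and $\log^9d\le\ntr\le d/\log^2d$. Train-whitening is used, and it leaves directions orthogonal to the training set unscaled.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to recover the unwhitened Gram matrix. In case (i), the training inputs span $\R^d$ with high probability. The range of the whitened Gram matrix is then the row space of the combined inputs, which number at least $d+1$, and Theorem~\ref{thm:full} applies. In case (ii), Theorem~\ref{thm:train} gives $K$ and $\kappa$. The whitened test point has squared norm $\|\beta\|_2^2+\|x\|_2^2-\kappa\cdot\beta$, which gives $\|x\|_2^2$.
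\end{proof}

The corollary covers every model in the class of \citet{wadia}, with any labels and any loss. The convention in (ii) is the one used in their experiments on multilayer perceptrons.

\section{Discussion}

\paragraph{Why does whitening harm generalization?}
Our results are consistent with the theorems and experiments of \citet{wadia}, but they change the explanation. Full whitening with $n\le d$ does erase everything. In the regimes of Corollary~\ref{cor:gen}, however, the best error attainable from the Gram matrix is asymptotically unchanged by whitening. A proof of harm in these regimes must use something more, such as the dynamics of training, a limit on computation, or a limit on precision. Lower bounds that assume continuous inputs and use only invariance need not survive quantization.

\paragraph{Limitations and directions for future work.}
Our decoders are exhaustive searches, and we do not suggest that gradient descent carries them out. Efficient recovery is a lattice problem resembling hidden subset sum \citep{ns}. The results are asymptotic and assume independent noise, so they make no numerical claim about a particular benchmark.

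Theorem~\ref{thm:train} uses $\beta$ exactly. Its entries have denominators at most $(q^2d)^n$, so $O(n\log d)$ bits per entry suffice, which is far beyond floating point precision. The theorem leaves open very small training sets and the range $d/\log^2d<n<d$. It would also be interesting to know whether more test points lower the precision needed, as more samples do in Theorem~\ref{thm:precision}.

\appendix

\section{Anti-Concentration of Dithered Vectors}

We use one substantial published result, Theorem 1.1 of \citet{ltv}. Let $A$ be a $d\times d$ matrix with independent entries, $\sum\E A_{ij}^2\le C_0d^2$ and $\sup_u\PP(|A_{ij}-u|<1)\le b_0<1$. Then $\PP(\sigma_{\min}(A)\le\epsilon/\sqrt d)\le C\epsilon+2e^{-cd}$ for all $\epsilon\ge0$, with constants depending only on $C_0$ and $b_0$. Applied to $2X$, for a dithered $d\times d$ matrix $X$, this gives
\begin{equation}\label{eq:ltv}
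\PP(\sigma_{\min}(X)\le t)\le Ct\sqrt d+2e^{-cd}\qquad(t\ge0).
\end{equation}

\subsection{Elementary Bounds}

Put $\nu=\mu^2$, $e(\theta)=e^{2\pi i\theta}$ and $f(\theta)=1-2\nu\sin^2\pi\theta\in[\frac12,1]$. Let $\varepsilon_i$ be independent, equal to $\pm1$ with probability $\nu/2$ each and to $0$ otherwise. For a finite abelian group $G$ and $v\in G^m$, define
\[
\rho(v)=\PP\Big(\sum_i\varepsilon_iv_i=0\Big)=\frac1{|G|}\sum_{\chi}\prod_if(\chi(v_i)),
\]
where $\chi$ runs over the homomorphisms $G\to\R/\Z$. By Fourier inversion, $0$ is a most likely value of $\sum\varepsilon_iv_i$. Deleting coordinates of $v$ cannot decrease $\rho$.

A family of elements of an abelian group is \emph{dissociated} if no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes. Let $\dim v$ be the largest size of a dissociated family of coordinates of $v$. If $\omega$ is such a family, maximality gives
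\begin{equation}\label{eq:diss}
v=B\omega,\qquad B\in\{0,\pm1\}^{m\times\dim v},
\end{equation}
where $B$ contains an identity block. Real numbers are \emph{$\tau$-dissociated} if every nontrivial such combination exceeds $2\tau$ in absolute value. A maximal $\tau$-dissociated family $\omega$ gives $\|v-B\omega\|_\infty\le2\tau$ in the same way.

\begin{lemma}\label{lem:basic}
Let $x\in\Z^m$ be dithered, and let $y$ be any fixed target value.
\begin{enumerate}
\item[(a)] $|\E e(\theta x_i)|\le f(\theta)$. Hence $\PP(x\cdot v=y)\le\rho(v)$ for $v\in G^m$.
\item[(b)] $\PP(x\cdot v=y)\le(1-\mu)^{\dim v}$. If $v\in\R^m$ has $r$ coordinates that are $\tau$-dissociated, then $\PP(|x\cdot v-y|\le\tau)\le(1-\mu)^r$.
\item[(c)] Over any field, $x$ lies in a given subspace of codimension $k$ with probability at most $(1-\mu)^k$.
\item[(d)] If $u_1,\dots,u_m\in\Z^\ell$ include $L$ disjoint bases of $\Q^\ell$, then $\PP(\sum x_iu_i=y)\le(C/\sqrt L)^\ell$.
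\end{enumerate}
\end{lemma}

These bounds are standard. Part (c) is Odlyzko's lemma, and (d) is a form of the inequality of \citet{halasz}; see \citet{fjz}.

\begin{proof}
(a) If $x_i'$ is an independent copy of $x_i$, then $|x_i-x_i'|=1$ with probability at least $2\nu$. So $|\E e(\theta x_i)|^2\le1-4\nu\sin^2\pi\theta\le f(\theta)^2$. Now apply Fourier inversion.

(b) Each $x_i$ can be sampled so that, with probability $2\mu$, it is a fixed integer plus a fair bit. Among $r$ dissociated coordinates, the number $k$ sampled in this way is binomial. Given everything except these $k$ bits, at most one setting of them succeeds. Finally, $\E2^{-k}=(1-\mu)^r$.

(c) On the subspace, some $k$ coordinates are functions of the others.

(d) The probability is at most $\int_{(\R/\Z)^\ell}\prod_if(\theta\cdot u_i)\,d\theta$. For each basis, $\theta\mapsto(\theta\cdot u_i)_i$ preserves Haar measure. H\"older's inequality over the $L$ bases gives the bound $(\int_0^1f^L)^\ell\le(C/\sqrt L)^\ell$.
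\end{proof}

\begin{lemma}\label{lem:primes}
Let $Y$ be an integer matrix with at most $d$ columns, linearly independent over $\Q$, and entries in $[-q^2d,q^2d]$. There are at most $d^2$ primes $p$ for which $Yv=0$ has a nonzero solution modulo $p$. Every such solution satisfies $p\le d^{4\dim v}$.
\end{lemma}

\begin{proof}
These primes divide a nonzero maximal minor, which is at most $d^{4d}$ in absolute value. For the second claim, write $v=B\omega$ as in Eq.~\ref{eq:diss}. The columns of $YB$ are independent over $\Q$ and dependent modulo $p$. So $p$ divides a nonzero minor of absolute value at most $(q^2d^3)^{\dim v}$.
\end{proof}

\subsection{Vectors That Fail to Equidistribute Are Rare}

The next lemma combines greedy selection, as in \citet{tv}, with containers, as in \citet{cmmm}. We need it for composite moduli and for noncyclic groups.

\begin{lemma}\label{lem:count}
Fix $D\ge2$, and let $m$ be large in terms of $D$ and $\mu$. Let $G$ be an abelian group with $|G|\le\exp(m^{1/4})$. The vectors $v\in G^m$ whose coordinates generate $G$ can be divided into three classes $\mathcal U,\mathcal S,\mathcal R$ with the following properties.
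\begin{enumerate}
\item[(i)] Each $v\in\mathcal U$ has $\sum_{\chi\ne0}\prod_if(\chi(v_i))\le1/m$. Hence $\rho(v)\le(1+1/m)/|G|$ and $\sum_{\mathcal U}\rho(v)^m\le3$.
\item[(ii)] Each $v\in\mathcal S$ has all but $m^{1/3}$ of its coordinates in a proper subgroup, and $\sum_{\mathcal S}\rho(v)^m\le e^{-cm}$.
\item[(iii)] $\sum_{\mathcal R}\rho(v)^m\le D^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $k\ge12D$, and define $\delta>0$ by $2k^2\delta^2=\nu/2$. For a set of indices $I$, let $S_I=\sum_{i\in I}\varepsilon_iv_i$ and $\rho_I=\PP(S_I=0)$. Let $N_I(g)^2$ be the mean of $\sin^2\pi\chi(g)$ when $\chi$ has probability proportional to $\prod_{i\in I}f(\chi(v_i))$. The function $N_I$ is even and subadditive, and
\begin{equation}\label{eq:N}
\PP(S_I=g)=\rho_I\big(1-2N_I(g)^2\big),\qquad
\rho_{I\cup\{i\}}=\rho_I\big(1-2\nu N_I(v_i)^2\big)\quad(i\notin I).
\end{equation}

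A \emph{round} starts from $I=\emptyset$. As long as some index $i$, not used in this or an earlier round, has $N_I(v_i)>\delta$, we add the first such index to $I$. Since $\rho_I\ge1/|G|$, a round uses at most $\ln|G|/(2\nu\delta^2)$ indices. Call the round good if it ends with $\rho_I\le3/(2|G|)$, that is, with $\sum_{\chi\ne0}\prod_{i\in I}f(\chi(v_i))\le1/2$. If the first $\lceil\log_2m\rceil$ rounds are good, put $v$ in $\mathcal U$. The rounds use disjoint indices, so (i) holds.

Otherwise, stop after the first round that is not good, and let $I$ be its index set. At most $m^{1/3}$ indices have been used. Record these indices, their values $v_i$, and $I$. There are $e^{o(m)}$ possible records. Every unused coordinate lies in the symmetric set $P=\{g:N_I(g)\le\delta\}$, which contains $0$ and is determined by the record. So each record accounts for at most $|P|^m$ vectors. On the $k$-fold sumset $kP$ we have $N_I\le k\delta$, and Eq.~\ref{eq:N} gives
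\begin{equation}\label{eq:sumset}
(1-\nu/2)\,|kP|\,\rho_I\le\PP(S_I\in kP).
\end{equation}

Suppose $kP$ is not a subgroup, and put $v$ in $\mathcal R$. For each $j\le k$ there is an element $g_j$ of word length exactly $j$ with respect to $P$. The translates $g_{3j}+P$ with $3j<k$ are disjoint subsets of $kP$, so $|kP|\ge k|P|/3$. Thus $|P|\rho(v)\le6/k\le1/(2D)$. Summing over records gives (iii).

Suppose instead that $kP=H$ is a subgroup, and put $v$ in $\mathcal S$. If $H=G$, Eq.~\ref{eq:sumset} would make the round good. So $H$ is proper, and some $v_i$ lies outside $H$. If such an $i$ belongs to $I$, then $\PP(S_I\in H)\le1-\nu$. If none does, then $\rho_{I\cup\{i\}}=(1-\nu)\rho_I$. In either case Eq.~\ref{eq:sumset} gives $|P|\rho(v)\le(1-\nu)/(1-\nu/2)<1$. Summing over records gives (ii).
\end{proof}

We will twice use the following facts about a finite subgroup of $(\R/\Z)^m$. An element of order greater than $Q$ has a multiple whose order either lies in $(Q,Q^2]$ or is a prime greater than $Q$. Elements of order $M$ have the form $v/M$, where the coordinates of $v$ generate $\Z/M$. If there is one such element, there are at least $\varphi(M)\ge\sqrt{M/2}$, where $\varphi$ is Euler's function.

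\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

Call $a\in\R^d$ a \emph{solution} if $X^\top a\in\{0,\dots,q\}^n$. We must bound the number of solutions, and show that in the fully dithered case they are $0$ and the standard basis vectors. Deleting columns only adds solutions, so we take $n=d+1$.

Let $Q=\exp(d^{1/10})$. By Eq.~\ref{eq:ltv}, we may assume that every $d\times d$ submatrix of $X$ has $\sigma_{\min}\ge1/Q$. This assumption and each step below fail with probability at most $\exp(-d^c)$.

\paragraph{Step 1: solutions have small denominators.}
Modulo $\Z^d$, every solution lies in the finite group $\Gamma=\{a\in(\R/\Z)^d:X^\top a=0\}$. We show that all its elements have order at most $Q$.

For $Q<M\le Q^2$, Lemmas~\ref{lem:basic}(a) and~\ref{lem:count} bound the expected number of elements of order $M$ by
\[
\sum_{v\text{ generating }\Z/M}\rho(v)^{d+1}\le6/M+2e^{-cd}.
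\]
Dividing by $\varphi(M)$ and summing over $M$ gives a total probability of at most $CQ^{-1/2}$.

Suppose next that the rows of $X$ are dependent modulo a prime $p>Q$. Take the least $j$ such that the first $j$ rows are dependent. They have rank $j-1$ modulo $p$, and some column $l$ can be deleted without lowering this rank. Let $Y$ be the remaining $j\times d$ matrix. Its rows are independent over $\Q$.

Fix $j$ and $l$, and condition on $Y$. By Lemma~\ref{lem:primes} there are at most $d^2$ candidates for $p$. For each, the left kernel of $Y$ is spanned by one vector $v$, and $\dim v\ge r:=\ln Q/(4\ln d)$. The deleted column must be orthogonal to $v$ modulo $p$. By Lemma~\ref{lem:basic}(b), the total probability is at most $d(d+1)d^2(1-\mu)^r$.

\paragraph{Step 2: solutions are sparse.}
A nonzero solution has $\|a\|_2\le q\sqrt d\,Q$. By Step 1, $a=v/M$ with $M\le Q$, $v\in\Z^d$ and $\|v\|_1\le Q^3$. Choose a prime $p\in[Q^4,2Q^4]$. Reduction modulo $p$ is injective on such vectors $v$ and preserves their supports.

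Apply Lemma~\ref{lem:count} to $\Z/p$ with $D=2(q+1)$. The sum $\sum\varepsilon_iv_i$ takes at most $2Q^3+1$ values, so $\rho(v)>2/p$ and $v\notin\mathcal U$. The probability that some solution has $v\in\mathcal R$ is at most
\[
Q\sum_{v\in\mathcal R}\big((q+1)\rho(v)\big)^d\le Q2^{-d}.
\]
In the remaining case $v\in\mathcal S$, so $a$ has at most $d^{1/3}$ nonzero coordinates.

\paragraph{Step 3: sparse solutions.}
Let a solution have support $T$, with $1\le k=|T|\le d^{1/3}$. The rows in $T$ form an invertible block with some $k$ columns. There are at most $(dn(q+1))^k=e^{o(d)}$ choices of $T$, these columns, and the values of $X^\top a$ on them. Fix such a choice and condition on these columns, which determines $a$. Each of the other $n-k$ columns $x$ must independently satisfy $x\cdot a\in\{0,\dots,q\}$.

After clearing denominators, Lemma~\ref{lem:basic}(d) with $\ell=1$ bounds the probability of this by $C/\sqrt k$. That is at most $1/2$ when $k$ exceeds a constant $k_0$. So, except with probability $e^{-cd}$, every solution has $k\le k_0$, and the same enumeration shows that there are at most $d^C$ solutions.

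Now let $X$ be fully dithered and $k\le k_0$. Suppose $x\cdot a\in\{0,\dots,q\}$ for every pattern $x\in\{0,1,q\}^T$. The standard basis patterns force each $a_i$ with $i\in T$ to be a positive integer. The constant pattern $q$ forces $\sum a_i\le1$. So $a$ is a standard basis vector. For any other $a$, each column fails with probability at least $\mu^{k_0}$, and the union bound excludes it. \qed

\section{Proof of Theorem~\ref{thm:precision}}\label{app:precision}

By Eq.~\ref{eq:ltv}, we may assume that $\rank X=d$.

\paragraph{Part (a).}
Every $y\in\mathcal L$ passes the test. Conversely, a vector $y$ that passes is within Euclidean distance $\eta=2^{1-b}q\sqrt n$ of the row space. Choose a set $J$ of $d$ columns that maximizes $|\det X_J|$, and solve $X_J^\top a=y_J$. By Cramer's rule, every column of $X$ is a combination of those in $J$ with coefficients in $[-1,1]$. Hence
\[
\|X^\top a-y\|_\infty\le\tau:=(d+1)\eta .
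\]

Let $r=\lceil C_1n/(n-d)\rceil$. Fix $J$ and $y_J$, and condition on $X_J$, which determines $a$. If $a$ has $r$ coordinates that are $\tau$-dissociated, Lemma~\ref{lem:basic}(b) applies to each remaining column. For a large constant $C_1$, the probability that any $y$ arises in this way is at most
\[
2^n(q+1)^d\big((q+1)(1-\mu)^r\big)^{n-d}\le e^{-n}.
\]

Outside this event, $\|a-B\omega\|_\infty\le2\tau$ for some $\omega$ and some matrix $B$ with entries in $\{0,\pm1\}$ and fewer than $r$ columns. So $y$ is within distance $\sqrt n(2dq+1)\tau$ of the column space of $X^\top B$. That space is spanned by fewer than $r$ integer vectors of norm at most $dq\sqrt n$. The squared distance to it is a ratio of Gram determinants, so an integer vector outside it is at distance at least $(dq\sqrt n)^{-r}$. If $b\ge Cr\log n$, then $y$ must lie in this space, and hence in the row space of $X$.

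\paragraph{Part (b).}
Let $u=n-d$, and write $\hat K=I-VV^\top$, where $V\in\R^{n\times u}$ has orthonormal columns. The unit ball of the operator norm on $\R^{n\times u}$ has a $2^{-b-1}$-net of size at most $2^{(b+3)nu}$. Replacing $V$ by a nearest net point gives a $b$-bit approximation. The decoder therefore succeeds on at most $d!\,2^{(b+3)nu}$ datasets of rank $d$. Each has probability at most $(1-\mu)^{dn}$, so $(b+3)nu\ge cdn$. \qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Throughout, $\log^9d\le n\le d/\log^2d$. For a set $T$ of features, let $K_T=X_T^\top X_T$, where $X_T$ consists of the rows in $T$. If $T$ is fixed and $|T|\ge d/3$, then
\begin{equation}\label{eq:tall}
K_T\succeq cdI\quad\text{with probability }1-e^{-cd}.
\end{equation}
To see this, let $\xi$ be a row and $a$ a unit vector. Then $\E(\xi\cdot a)^2\ge\nu$ and $\E(\xi\cdot a)^4\le C(\E(\xi\cdot a)^2)^2$. The Paley--Zygmund and Chernoff inequalities give $\|X_Ta\|_2\ge c\sqrt d$ with probability $1-e^{-cd}$. Since $\|X\|_{\mathrm{op}}\le q\sqrt{nd}$, it suffices to check a net of size $(C\sqrt n)^n=e^{o(d)}$. In particular, we may assume that $K\succeq cdI$.

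\subsection{One Test Point Rules Out Large Denominators}

Let $\Gamma=\{a\in(\R/\Z)^n:Ka=0,\ \kappa\cdot a=0\}$.

\begin{proposition}\label{prop:gram}
Uniformly for $1\le h\le d$, the probability that $\Gamma$ has an element of order greater than $h$ is at most $Ch^{-1/2}+o(1)$.
\end{proposition}

\begin{proof}
Choose an integer $r=O(\log d)$ with $(1-\mu)^r\le d^{-4}$, and an integer $R=O(r)$ with $(1-\mu)^{R/2}\le12^{-r}$. Put $Q=d^{4R}=\exp(O(\log^2d))$. It suffices to treat orders in $(h,Q^2]$ and prime orders above $Q$.

\paragraph{Step 1: orders $M\le Q^2$.}
We show that the expected number of elements of order $M$ is at most $C/M+CM^{12}e^{-cn}$. Dividing by $\varphi(M)$ and summing over $h<M\le Q^2$ then gives the required bound.

Let $\xi_1,\dots,\xi_d$ be the rows of $[X\ x]$, and extend $v\in(\Z/M)^n$ by $v_{n+1}=0$. Fourier inversion gives
\[
\PP(Kv=0,\ \kappa\cdot v=0)=M^{-n-1}\sum_{t\in(\Z/M)^{n+1}}\prod_{i=1}^d\E\,e\big((t\cdot\xi_i)(v\cdot\xi_i)/M\big).
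\]
Put $z_j=(t_j,v_j)\in G=(\Z/M)^2$, and let $\psi(z)$ be the largest absolute value of the $d$ factors. Equip $G$ with the nondegenerate pairing $\langle(t,v),(t',v')\rangle=(tv'+t'v)/M\in\R/\Z$.

We decouple as in \citet{ctv}. Let $\xi$ be a row attaining $\psi$, let $\xi'$ be an independent copy, and set $Z_I=\sum_{j\in I}(\xi(j)-\xi'(j))z_j$. For disjoint $I$ and $J$, condition on the other coordinates of $\xi$ and apply Cauchy--Schwarz twice. With Lemma~\ref{lem:basic}(a), this gives
\begin{equation}\label{eq:decouple}
\psi^4\le\E\,e(\langle Z_I,Z_J\rangle)
\le\sum_{g\in G}\PP(Z_I=g)\prod_{j\in J}f(\langle g,z_j\rangle)
\le M^2\rho(z_I)\rho(z_J).
\end{equation}

Divide $\{1,\dots,n\}$ into blocks $I_1,I_2,I_3$ whose sizes $m_s$ differ by at most one, and write $\rho_s=\rho(z_{I_s})$. Put $w_{12}=n/2-m_3$, and define $w_{13}$ and $w_{23}$ likewise. These weights are at least $n/7$ and sum to $n/2$, and the two that involve $s$ sum to $m_s$. Therefore $\psi^{2n}\le\prod_{s<s'}\min(1,M^2\rho_s\rho_{s'})^{w_{ss'}}$, and the expected number of elements of order $M$ is at most
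\begin{equation}\label{eq:moment}
\frac1M\sum_z\theta(z)\prod_{s=1}^3\rho_s^{m_s},\qquad
\theta(z)=\psi^{d-2n}\prod_{s<s'}\min\Big(1,\frac1{M^2\rho_s\rho_{s'}}\Big)^{w_{ss'}}\le1 .
\end{equation}
The sum is over those $z$ for which $v$ generates $\Z/M$ and $v_{n+1}=0$.

Group the terms by $t_{n+1}$ and by the subgroups $H_s$ that the blocks $z_{I_s}$ generate. Every subgroup of $G$ has two generators, so there are at most $M^{13}$ groups of terms. Lemma~\ref{lem:count} applies to each $H_s$, because $n\ge\log^9d$. Within each group of terms, the products $\prod_s\rho_s^{m_s}$ sum to at most $C$, and terms with some block outside $\mathcal U$ contribute at most $Ce^{-cn}$.

Suppose all three blocks lie in $\mathcal U$. Then $\theta(z)\le e^{-cn}$ in each of the following cases.
\begin{itemize}
\item Some $z_j$ with $j\notin I_s$ lies outside $H_s^\perp$. Apply Eq.~\ref{eq:decouple} with $I=\{j\}$ and $J=I_s$. With probability at least $2\nu$, $Z_I=\pm z_j$, and for these values of $g$ the product is at most $1/m_s$. So $\psi^4\le1-\nu$.
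\item Some $H_{s'}$ with $s'\ne s$ is a proper subgroup of $H_s^\perp$. Then $|H_s||H_{s'}|\le M^2/2$, so $M^2\rho_s\rho_{s'}\ge2$.
\end{itemize}
If neither case occurs, then $H_{s'}=H_s^\perp$ whenever $s\ne s'$. The three subgroups therefore equal a single subgroup $H=H^\perp$, of order $M$, and $z_{n+1}\in H$. Since $v$ generates $\Z/M$, the subgroup $H$ is a graph $\{(\lambda u,u):u\in\Z/M\}$. Self-orthogonality gives $2\lambda=0$, and $z_{n+1}\in H$ gives $t_{n+1}=0$. At most two groups of terms remain, and Eq.~\ref{eq:moment} gives the claimed bound.

\paragraph{Step 2: multiplication by $X$ preserves large dimension.}
We claim that, with probability $1-o(1)$, for all primes $p$ and all $v\in\F_p^n$,
\begin{equation}\label{eq:transfer}
\dim v\ge R\quad\Longrightarrow\quad\dim(Xv)\ge r .
\end{equation}
If this fails, then by Eq.~\ref{eq:diss} there is a matrix $B\in\{0,\pm1\}^{d\times r}$ such that $Y=[X\ {-B}]$ has a kernel vector $(v,\omega)$ modulo $p$ with $\dim v\ge R$. Call such a vector large. Fix $B$, and let $S$ index a basis of the rows of $Y$ modulo $p$.

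If the rank of $Y$ over $\Q$ exceeds $|S|$, then some row $i$ is independent of those in $S$ over $\Q$. By Lemma~\ref{lem:primes}, the rows in $S\cup\{i\}$ leave at most $d^2$ candidates for $p$. If the rank equals $|S|$, then the rows in $S$ span the rows of $Y$ modulo every prime at which they are independent. In that case we may replace $p$ by the least prime at which they are independent and have a large kernel vector.

In both cases we reveal at most $n+r+1\le d/2$ rows and choose one of at most $d^2$ primes. We can then specify a large vector in the kernel of the rows in $S$, and all unrevealed rows must annihilate it. By Lemma~\ref{lem:basic}(b), the total probability is at most
\[
3^{dr}\,2^d\,(d+1)\,d^2\,(1-\mu)^{Rd/2}=o(1).
\]

\paragraph{Step 3: primes $p>Q$.}
Let $x_1,\dots,x_{n+1}$ be the columns of $[X\ x]$. Let $X_{(j)}$ consist of the first $j$ of them, and let $K_{(j)}=X_{(j)}^\top X_{(j)}$. If $\Gamma$ has an element of order $p$, there is a least $j\le n$ such that some nonzero $v\in\F_p^j$ satisfies
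\[
K_{(j)}v=0,\qquad x_{j+1}\cdot X_{(j)}v=0 .
\]
The kernel of $K_{(j)}$ modulo $p$ is one-dimensional. Otherwise it would contain a nonzero vector with $v_j=0$, contradicting the minimality of $j$.

Fix $j$ and condition on $X_{(j)}$. Since $K_{(j)}$ is invertible over $\Q$, Lemma~\ref{lem:primes} leaves at most $d^2$ candidates for $p$. Each determines $v$ up to scale, with $\dim v\ge R$. By Eq.~\ref{eq:transfer}, we need only consider candidates with $\dim(X_{(j)}v)\ge r$. The column $x_{j+1}$ is independent of them, so the total probability is at most $nd^2(1-\mu)^r=o(1)$.
\end{proof}

\subsection{Symmetry Singles Out the Gram Matrix}

Put $L=\lfloor d/(6n)\rfloor$ and $h=L^{1/300}$. Both tend to infinity.

\begin{proposition}\label{prop:sym}
With probability $1-o(1)$, every integer matrix $A$ for which $KA$ is symmetric, with entries in $[-hq^2d,hq^2d]$, is scalar.
\end{proposition}

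\begin{proof}
We use half of the features to list the candidates for $A$, and the other half to eliminate them. Let $T$ contain each feature independently with probability $1/2$, independently of the data. With probability $1-o(1)$, both $T$ and its complement have at least $d/3$ elements, and $K_T\succeq cdI$. Select $L$ disjoint blocks of $2n$ features outside $T$. By Lemma~\ref{lem:basic}(c), $X$ has full column rank on every block, except with probability $d(1-\mu)^n=o(1)$.

\paragraph{Step 1: the list.}
Suppose a nonscalar $A$ exists, and choose one as a function of $X$. Each column $a$ satisfies
\[
cd\|a\|_2^2\le a^\top Ka\le hq^2d\sqrt n\,\|a\|_2 .
\]
Hence $\|a\|_2\le Ch\sqrt n$ and $\|Xa\|_2^2\le Ch^2nd$. Given $X$, the entry $(K_Ta)_j=\sum_{i\in T}X_{ij}(Xa)_i$ has mean $(Ka)_j/2$. By Hoeffding's inequality, it deviates from its mean by more than $hd$ with probability at most $2e^{-cd/n}=o(n^{-2})$. So, outside an event of probability $o(1)$, $A$ belongs to
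\[
\mathcal A=\{\text{nonscalar }A\in\Z^{n\times n}:\ \|K_Ta\|_\infty\le2hq^2d\text{ for every column }a\}.
\]
Condition on $T$ and $X_T$, which determine $\mathcal A$.

\paragraph{Step 2: the size of the list.}
Let $r(A)=\min_{\lambda\in\mathbb C}\rank(A-\lambda I)$. We claim that, for each $r\ge1$, at most $(Ch)^{3nr}$ members of $\mathcal A$ have $r(A)=r$.

For a nonzero integer vector $a$,
\[
\|K_Ta\|_\infty\|a\|_1\ge a^\top K_Ta\ge cd\|a\|_2^2\ge cd\|a\|_1 .
\]
Integer vectors are thus $cd$-separated in the norm $\|K_T\,\cdot\,\|_\infty$. By a volume comparison, an affine subspace of dimension $k$ contains at most $(Ch)^k$ possible columns. With $k=n$, this proves the claim for $r\ge n/2$.

If $r<n/2$, the minimizing $\lambda$ has an eigenspace of dimension greater than $n/2$. Its Galois conjugates do too, so it is rational and hence an integer. As in Step 1, the columns have norm at most $Ch\sqrt n$, so $|\lambda|\le Chn$. Choose $\lambda$, and then choose the positions and values of $r$ columns spanning the column space $W$ of $A-\lambda I$. There are at most $Chn\,(n(Ch)^n)^r$ choices. Each other column of $A$ lies in a known translate $\lambda e_j+W$, and has at most $(Ch)^r$ possible values. The claim follows.

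\paragraph{Step 3: each candidate imposes many linear equations.}
Fix $A$ with $r(A)=r$. Split the samples into two groups, $X=[X_1\ X_2]$, whose sizes $n_1,n_2$ differ by at most one. Partition $A$ and $K$ accordingly. Label the groups so that $s=\rank A_{12}\ge\rank A_{21}$, and put $Y=X_2^\top X_1$. The equation $KA=A^\top K$ gives
\begin{align}
YA_{12}-(YA_{12})^\top&=A_{22}^\top K_{22}-K_{22}A_{22},\label{eq:block22}\\
YA_{11}-A_{22}^\top Y&=A_{12}^\top K_{11}-K_{22}A_{21}.\label{eq:block21}
\end{align}
We extract at least $nr/40$ independent linear equations in $Y$, with integer coefficients and with right sides determined by $X_2$.

If $s\ge r/8$, we use Eq.~\ref{eq:block22}. As a linear map of $Y$, its left side has rank $\binom{n_2}2-\binom{n_2-s}2\ge sn/5\ge nr/40$.

If $s<r/8$, we use Eq.~\ref{eq:block21}. Let $p_{\lambda,k}$ and $p'_{\lambda,k}$ count the Jordan blocks of $A_{11}$ and $A_{22}$ with eigenvalue $\lambda$ and size at least $k$. Removing the off-diagonal blocks of $A$ changes ranks by at most $2s$. So the numbers $p_{\lambda,k}+p'_{\lambda,k}$ are at most $n-r+2s$, and they sum to $n$. By the classical formula for intertwining matrices, the kernel of $Y\mapsto YA_{11}-A_{22}^\top Y$ has dimension
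\[
\sum_{\lambda,k}p_{\lambda,k}p'_{\lambda,k}\le\frac14\sum_{\lambda,k}(p_{\lambda,k}+p'_{\lambda,k})^2\le\frac{n(n-r+2s)}4 .
\]
Multiply Eq.~\ref{eq:block21} on the left by an integer matrix whose kernel is the column space of $A_{12}^\top$. This removes the term containing $K_{11}$, and lowers the rank by at most $sn_1$. The remaining rank is at least
\[
n_1n_2-\frac{n(n-r+2s)}4-sn_1\ge\frac{nr}8-\frac r{16}-\frac14\ge\frac{nr}{40}.
\]

\paragraph{Step 4: the union bound.}
Condition further on $X_2$, which we may assume has full column rank on each of the $L$ blocks. The contribution of one block to $Y$ is then a surjective linear function of the entries of $X_1$ in that block. So the coefficient vectors of our equations include $L$ disjoint bases. By Lemma~\ref{lem:basic}(d), the equations hold with probability at most $(C/\sqrt L)^{nr/40}$. Summing over $\mathcal A$ gives
\[
\sum_{r\ge1}\big(Ch^3L^{-1/80}\big)^{nr}=\sum_{r\ge1}\big(CL^{-1/400}\big)^{nr}=o(1).\qedhere
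\]
\end{proof}

\subsection{Completing the Proof}

By Proposition~\ref{prop:gram}, with probability $1-o(1)$ the finite abelian group $\Gamma$ has exponent $M\le h$. Let $K'$ be as in the theorem, and let $u$ be one of its columns. The vector $a=K^{-1}u$ satisfies $Ka\in\Z^n$. Since $K'$ is symmetric, it also satisfies $\kappa\cdot a=\beta\cdot u\in\Z$. Thus $a$ lies in $\Gamma$ modulo $\Z^n$, and $A=MK^{-1}K'$ is an integer matrix. The product $KA=MK'$ is symmetric, with entries in $[-hq^2d,hq^2d]$. By Proposition~\ref{prop:sym}, $K'$ is a rational multiple of $K$.

The multiple is an integer unless a prime $p\le q^2d$ divides every entry of $K$. For that to happen, the first column of $X$ must either vanish modulo $p$ or be orthogonal to all the other columns modulo $p$. By Lemma~\ref{lem:basic}(c), the total probability is at most $q^2d\big((1-\mu)^d+(1-\mu)^{n-1}\big)=o(1)$. Finally, $K$ itself satisfies the conditions on $K'$, because $K\beta=\kappa$. \qed

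\end{document}
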